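# Directed Low-Diameter Decompositions Do Not Concentrate on Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed low-diameter decomposition (LDD) cuts edges at random so that every strongly connected component has weak diameter at most $d$. A path of weight $d$ loses only polylogarithmically many edges in expectation. The parallel, distributed and quantum reduction of Ashvinkumar et al. from negative to non-negative shortest paths pays an $n^{o(1)}$ factor because this bound holds only in expectation. We show that it cannot be made a worst-case bound.

- For $k+1\le\frac12\log n$, there is a digraph with weights in $\{0,1\}$ on which any $k$ LDDs, however correlated, all cut the same $\Omega(n^{1/(k+1)})$ edges of some unique shortest path of weight $d$, with high probability. This is tight up to an $O(\log^2 n)$ factor.
- For $k\le c\log n/\log\log n$, with $c>0$ a constant, there is an unweighted digraph in which, for $k$ arbitrary decompositions, some pair of vertices within distance $d$ has all its approximately shortest paths cut $n^{\Omega(1/k)}$ times by each of them.
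- The best tuning of the ScaleDown recursion of Ashvinkumar et al. makes $2^{\Theta(\sqrt{\log n\log\log n})}$ oracle calls. The lower bound assumes, as in their algorithm, that the parameters are fixed in advance, that the LDD sees only the weights truncated at zero, and that each level is correct on all its valid inputs.

The obstruction is specific to directed graphs. For undirected graphs we construct an LDD under which the number of cut edges on any shortest path of weight at most $d$ has an exponential tail, at a scale polylogarithmic in $n$ and $d$.

## 1 Introduction

Low-diameter decompositions entered the study of negative-weight single-source shortest paths (SSSP) with the near-linear time algorithm of Bernstein, Nanongkai and Wulff-Nilsen [BNW22]. Given a digraph with non-negative weights and a parameter $d$, an LDD with *loss* $\alpha$ cuts each edge $e$ with probability at most about $\alpha\,w(e)/d$. Every strongly connected component (SCC) that remains has weak diameter at most $d$. The loss is $O(\log^2 n)$ in [BNW22], and $O(\log n\log\log n)$ is now known [BFHL25].

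The guarantee is applied to paths. A path of weight $d$ has about $\alpha$ cut edges in expectation, and each of them costs a round of Bellman–Ford. A sequential algorithm can pay for the average path, whereas a parallel algorithm waits for the worst one.

Ashvinkumar et al. [ABC+24] identify this as the second of three obstacles to parallelizing [BNW22]. They get around it by running each level of their recursion, ScaleDown, with $\Theta(\log n)$ independent LDDs. The resulting reduction makes $(\log n)^{O(\sqrt{\log n})}$ calls to a non-negative SSSP oracle. Later work avoids the overhead by changing the algorithm: Fischer et al. [FHL+25] proceed bottom-up, and the sequential algorithms of [HJS26, Li25] duplicate vertices.

The direct remedy would be a better decomposition. Only polynomially many paths matter, so an LDD with an exponential tail bound would serve all of them at once. Does such an LDD exist? If not, how many decompositions are needed? We answer both questions.

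**Main Results.** Our first theorem gives the tradeoff between the number of LDDs and the worst path.

**Theorem 1 (No concentration).**

(a) *Let $k,h\ge1$ and $n\ge(2h+2)^{k+1}$. There is an $n$-vertex digraph with weights in $\{0,1\}$ containing $(2h+1)^k$ disjoint paths of weight $d=h$, each the unique shortest path between its ends, with the following property. Let $F_1,\dots,F_k$ be LDDs with parameter $d$, with any loss and any joint distribution. With probability $1-O(n^{-5})$, one of these paths has $h$ edges in $F_1\cap\dots\cap F_k$. For $k=1$ the graph is planar.*

(b) *For every $d$, every digraph with polynomially bounded non-negative weights has an LDD with loss $O(\log^2n)$ such that $k$ independent samples satisfy*
$$\mathbb E\max_P|P\cap F_1\cap\dots\cap F_k|=O(n^{1/(k+1)}\log^2n),$$
*where $P$ ranges over all paths of weight at most $d$.*

Thus a single LDD can be forced to cut some shortest path $\Omega(\sqrt n)$ times. Moreover, some fixed path is cut $h$ times with probability $\Omega(1/h)$. So Markov's inequality is tight up to the factor $\alpha$.

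Theorem 1(a) uses the per-edge guarantee of an LDD. One could hope to drop that guarantee and tailor the decomposition to the paths, perhaps settling for approximately shortest paths. The next theorem rules this out too.

**Theorem 2 (Arbitrary decompositions).** *There is a constant $C$ such that for all $k\ge1$ and $h\ge\max\{k,2\}$ there are an unweighted digraph with at most $h^{Ck}$ vertices and an integer $g$ satisfying the following.*

1. *Every cycle has at least $g$ edges.*
2. *For any feedback arc sets $F_1,\dots,F_k$ there are vertices $u,v$ with $\operatorname{dist}(u,v)\le g/h$ such that every $u$–$v$ path with fewer than $g$ edges contains at least $h$ edges of each $F_i$.*

In this graph, every decomposition with diameter $d<g/2$ cuts a feedback arc set. The bound $h=n^{\Omega(1/k)}$ is optimal up to the constant in the exponent. It follows that $\Theta(\log n/\log\log n)$ decompositions are necessary and sufficient for every pair within distance $d$ to have a shortest path with polylogarithmically many cut edges in one of them (Section 5.3).

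Our third theorem determines how far ScaleDown can be improved by retuning it and replacing its LDD. Section 2.1 gives the formal definitions.

**Theorem 3 (The cost of ScaleDown).** *Run ScaleDown with any recursion depth, diameter parameters, repetition counts and Bellman–Ford budgets, all fixed as functions of $n$. Use any decomposition routine that sees only the weights truncated at zero and that, with probability at least $3/4$, cuts no zero-weight edge in any repetition of a call. If every level is correct with probability at least $1/2$ on each of its valid inputs, then the algorithm makes $2^{\Omega(\sqrt{\log n\log\log n})}$ oracle calls.*

*Conversely, some choice of parameters is correct with high probability and makes $2^{O(\sqrt{\log n\log\log n})}$ calls.*

This is a lower bound for the recursion. It is not one for negative-weight SSSP itself, where polylogarithmic overhead is possible [FHL+25].

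### 1.1 Our Further Contributions

**Previous Work.** In undirected graphs, Kamma, Krauthgamer and Nguyễn [KKN14] prove an exponential tail bound for the number of *clusters* that a shortest path meets. Filtser's scattering partitions [Fil20] bound the same quantity in the worst case. A path can alternate many times between two clusters, so these results do not bound the number of cut edges.

In directed graphs, Haeupler, Hladík, Wang and Zhang [HHWZ25] bound from below the probability that a path is not cut at all. They also prove an independence property for edges that are far apart in the underlying undirected graph.

The closest lower bound is due to Haeupler, Jiang and Saranurak [HJS26, Theorem 1.2]. They show that covering *every* path of length $d$ by subgraphs whose SCCs have diameter at most $\lambda d$ can require total size $\Omega(m\sqrt{m/\lambda})$ in an $m$-edge digraph. That bound concerns a family of exponentially many paths. For polynomially many paths and polylogarithmic $\lambda$, it is known that $O(\log n)$ random LDDs suffice. Theorems 1 and 2 give lower bounds in this second regime, which is the one that arises in randomized shortest path algorithms.

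**Our Results.** In undirected graphs, the number of cut edges can be made to concentrate.

**Theorem 4 (Undirected graphs).** *For every undirected graph with non-negative integer weights and every integer $d\ge2$, there is an LDD $F$ with loss $O(\log^2n)$ and the following property. For every shortest path $P$ of weight at most $d$ and every integer $t\ge1$,*
$$\Pr\big[\,|P\cap F|\ge C'\,t\log^3n\log^2d\,\big]\le2^{-t},$$
*where $C'$ is an absolute constant.*

For $d=n^{O(1)}$, one undirected decomposition therefore cuts each of polynomially many prescribed shortest paths of weight at most $d$ only $O(\log^6n)$ times. For a directed LDD the corresponding number is $\tilde\Theta(\sqrt n)$.

### 1.2 Organization

Section 2 contains definitions and Section 3 an overview. Sections 4–7 prove Theorems 1–4 in order. Sections 5 and 6 both build on the construction in Section 4.1, while Section 7 can be read on its own. Section 8 lists open problems.

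## 2 Definitions and Preliminaries

Graphs have no loops or parallel edges, weights are integers, paths are simple, and logarithms are binary. A *feedback arc set* is a set of edges that meets every directed cycle. We add isolated vertices without comment when a graph should have exactly $n$ vertices.

Let $G=(V,E,w)$ have non-negative weights. A *$d$-decomposition* is a set $F\subseteq E$ such that $\operatorname{dist}_G(u,v)\le d$ whenever $u,v$ lie in the same SCC of $G-F$. In undirected graphs, connected components replace SCCs. An *LDD with parameter $d$ and loss $\alpha$* is a random $d$-decomposition with
$$\Pr[e\in F]\le\alpha\,w(e)/d+O(n^{-8})\qquad\text{for all }e\in E.$$
Every digraph with polynomially bounded weights has an LDD with loss $O(\log^2n)$ [BNW22, ABC+24].

**Observation 5.** *If every cycle has weight more than $2d$, then every $d$-decomposition is a feedback arc set.*

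Indeed, two distinct vertices in one SCC of $G-F$ would lie on a closed walk of weight at most $2d$.

### 2.1 The ScaleDown Recursion

The graph $G^B$ is obtained from $G$ by adding $B$ to each negative weight. Replacing the weights that are still negative by $0$ gives $G^B_{\ge0}$. Adding to $G^B$ a source $s$ with a zero-weight edge to each vertex gives $G^B_s$. A price function $\phi$ changes $w(u,v)$ to $w(u,v)+\phi(u)-\phi(v)$, which preserves shortest paths. We set $\phi(s)=0$.

A pair $(G,B)$ is a *valid input for $\Delta$* if:

- $G$ has $n$ vertices and no negative cycle;
- its weights are polynomially bounded and at least $-2B$;
- each vertex has a shortest path from $s$ in $G^B_s$ with at most $\Delta$ negative edges.

The correct output is the vector of distances from $s$ in $G^B_s$.

The subroutine EstDist of [ABC+24] takes a *budget* $h$. It shifts the weights of the edges leaving $s$ by a constant to make them non-negative, and undoes the shift at the end. In between, it alternates $h+1$ oracle calls with $h$ rounds of Bellman–Ford, each step starting from the current estimates. The oracle calls treat negative weights as $0$.

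By induction, the estimate of $v$ is the weight of an $s$–$v$ walk in which, after the first edge, at most $h$ negative edges are counted at their true weight and the rest as $0$. This gives the following.

**Observation 6.** *EstDist never underestimates a distance. It overestimates the distance to $v$ if every shortest $s$–$v$ walk has more than $h$ negative edges after its first edge.*

A *schedule* consists of integers $n=\Delta_0>\Delta_1>\dots>\Delta_L\ge1$, repetition counts $k_1,\dots,k_L\ge1$, and budgets $h_1,\dots,h_{L+1}\ge0$. Level $j$ receives a valid input for $\Delta_{j-1}$. Level $L+1$ runs EstDist on $G_s^B$ with budget $h_{L+1}$. Level $j\le L$ repeats the following $k_j$ times and returns the coordinatewise minimum of the estimates.

- **Phase 0.** Draw a $(\Delta_jB)$-decomposition $F$ of $G^B_{\ge0}$. Draw integer labels $r(v)$ that are constant on the SCCs of $G-F$ and strictly decrease along the edges of $G-F$ between SCCs.
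- **Phase 1.** Run level $j+1$ on the union of the subgraphs of $G$ induced by these SCCs. Call the output $\phi_1$.
- **Phase 2.** Set $\phi_2=\phi_1+\beta r$. Here $-\beta$ is the most negative weight in $G^B-F$ under $\phi_1$, and $\beta=0$ if there is no negative weight.
- **Phase 3.** Run EstDist with budget $h_j$ on $G^B_s$ under $\phi_2$, and convert the estimates back to $G^B_s$.

The assumptions of Theorem 3 concern Phase 0. For a given level and $B$, the joint distribution of the $k_j$ pairs $(F,r)$ depends only on $G^B_{\ge0}$. With probability at least $3/4$, none of the sets $F$ contains a zero-weight edge of $G^B_{\ge0}$. For $k_j\le n$ and large $n$, any LDD followed by a topological sort qualifies, whatever its loss.

## 3 High Level Overview

**Forcing correlated cuts.** Take a long directed cycle and replace each edge by a bundle of parallel routes. To destroy all cycles, a decomposition must cut every route of some bundle. We then thread a path through the routes of each bundle. In an undirected graph, the ends of the bundle would be shortcuts for this path. In a directed graph they are not, because a path that leaves the bundle must travel around the whole cycle to return. Nesting this construction $k$ times gives Theorem 1(a).

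**Removing the per-edge guarantee.** An arbitrary feedback arc set can escape by cutting the edges that attach the routes to the cycle. We therefore take many copies of the construction and run new unique paths through those attaching edges. If every copy escapes, one of the new paths is cut many times. A second product, chosen at random, connects a bad path for each $F_i$ into one path that is bad for all of them.

**The recursion.** We hide negative weights along a few random threaded paths, where the decomposition cannot see them. This shows that a level with a small budget needs many repetitions. A variant shows that such a level cannot decrease $\Delta$ by much. The recursion tree must then be both wide and deep.

**Undirected graphs.** We perturb the cluster boundaries by a sum of independent random bumps of all sizes. A shortest path never returns close to its past, so each new point on it is covered by a bump that misses the earlier points under consideration. This bounds every moment of the number of crossings.

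## 4 Nested Rings

### 4.1 The Construction

Fix $h\ge1$ and $D\ge2$. Let $X_0$ be the path
$$a_1\to b_1\to a_2\to b_2\to\dots\to a_h\to b_h .$$
The edges $a_i\to b_i$ are *marked* and have weight $1$. We call $a_i$ a *tail* and $b_i$ a *head*. All other edges in the construction have weight $0$.

To build $X_k$, take copies $Y_x$ of $X_{k-1}$ and new *hub* vertices $c_x$, for $x\in\mathbb Z_D$. For each marked edge $a\to b$ of $Y_x$, add the two *spokes* $c_x\to a$ and $b\to c_{x+1}$.

The $D^k$ copies of $X_0$ in $X_k$ are its *chains*. There are at most $2D^k$ hubs, so $X_k$ has at most $(2h+2)D^k$ vertices. A marked edge is the only edge leaving its tail and the only edge entering its head.

**Lemma 7.** *The graph $X_k$ has the following properties.*

1. *Every cycle contains at least $D$ marked edges.*
2. *Every path between the ends of a chain, other than the chain itself, has weight at least $D$.*
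3. *If $F_1,\dots,F_k$ are feedback arc sets containing no spoke, then all marked edges of some chain lie in every $F_i$.*

*Proof.* We use induction on $k$; the case $k=0$ is trivial. The copy $Y_x$ can be entered only from $c_x$, at a tail. It can be left only towards $c_{x+1}$, from a head. Every passage through $Y_x$ therefore uses a marked edge.

(1) A cycle either lies in one copy or passes through all $D$ copies.

(2) Let the chain lie in $Y_x$. If the path stays in $Y_x$, apply induction. Otherwise it passes through the other $D-1$ copies before returning, and its last edge is also marked.

(3) If each $Y_x$ had a marked edge outside $F_k$, these edges and their spokes would form a cycle avoiding $F_k$. So all marked edges of some $Y_x$ lie in $F_k$. Apply induction to $F_1,\dots,F_{k-1}$ inside that copy. ∎

### 4.2 Proof of Theorem 1

*Part (a).* Take $X_k$ with $D=2h+1$ and $d=h$. By Lemma 7(2), the chains are unique shortest paths. By Lemma 7(1) and Observation 5, each $F_i$ is a feedback arc set. Spokes have weight $0$, so the probability that some $F_i$ contains a spoke is $O(k\cdot n^2\cdot n^{-8})=O(n^{-5})$. Otherwise Lemma 7(3) applies.

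To draw $X_1$ in the plane, place each chain with $c_x$ on one side and $c_{x+1}$ on the other, and arrange these pieces around an annulus.

*Part (b).* For each vertex $v$, sort its outgoing edges $e_1,e_2,\dots$ by increasing weight. Replace them by a path $v\to v_1\to v_2\to\cdots$ on new vertices, weighted so that $v_i$ is at distance $w(e_i)$ from $v$. Add a zero-weight edge from $v_i$ to the endpoint of $e_i$. Each original edge now corresponds to a route of the same weight, and distances between original vertices are unchanged.

Pad the new graph to $n^2$ vertices and draw an LDD $F'$ of it with loss $\alpha=O(\log^2n)$. Let $F$ contain the original edges whose routes meet $F'$. Vertices that are strongly connected after deleting $F$ are also strongly connected after deleting $F'$, so $F$ is a $d$-decomposition. By a union bound along each route, $F$ is an LDD with loss $\alpha$.

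Put $t=2\alpha n^{1/(k+1)}$. Call $v$ *bad* if $F$ contains an edge that leaves $v$ and has weight at most $d/t$. The union of the routes of all such edges has weight at most $d/t$ and at most $2n$ edges. So, for large $n$, the vertex $v$ is bad with probability at most
$$\alpha/t+O(n^{-15})\le n^{-1/(k+1)}.$$
In expectation, at most $n^{1/(k+1)}$ vertices are bad in all $k$ samples.

A path of weight at most $d$ has at most $t$ edges heavier than $d/t$. Its other edges in $F_1\cap\dots\cap F_k$ leave distinct vertices, each bad in all samples. The expected maximum is thus at most $t+n^{1/(k+1)}$. ∎

## 5 Arbitrary Feedback Arc Sets

In this section $D=2kh^2$. An edge set $F$ *blocks* a pair $(u,v)$ if every $u$–$v$ path of weight less than $D$ contains at least $h$ edges of $F$. We work with weights in $\{0,1\}$ and remove the weights at the end.

### 5.1 A Product Along Lines

The following is a version of the obstacle product of Abboud and Bodwin [AB16]. It obtains unique paths from directions in convex position, as in Hesse [Hes03].

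Let $Y$ be a digraph with a list of vertex pairs $(u_1,v_1),\dots,(u_M,v_M)$. Choose integers $\ell,A\ge1$ and put $p=\ell A^2$. A *point* is a pair $(i,z)$ with *layer* $i\in\{0,\dots,\ell-1\}$ and $z\in\mathbb Z_p^2$. For $z\in\mathbb Z_p^2$ and a *slope* $y\in\{1,\dots,A\}$, the *line* $(z,y)$ consists of the points
$$\big(i,\;z+i\cdot(y,y^2)\big),\qquad 0\le i<\ell .$$
There are $\ell p^2$ points and $Ap^2$ lines. Each point lies on exactly one line of each slope.

An *assignment* gives each line $\Gamma$ an index $\pi(\Gamma,i)\in\{1,\dots,M\}$ for each layer $i$. The product has a copy of $Y$ at each point. For each line $\Gamma$ and each $i<\ell-1$, it also has a zero-weight *link* from $v_{\pi(\Gamma,i)}$ in the copy on $\Gamma$ in layer $i$ to $u_{\pi(\Gamma,i+1)}$ in the next copy on $\Gamma$. The *ends* of $\Gamma$ are $u_{\pi(\Gamma,0)}$ in its first copy and $v_{\pi(\Gamma,\ell-1)}$ in its last copy.

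**Lemma 8.** *Every cycle of the product, and every path with both ends in one copy, stays within one copy. Every path between the ends of a line $\Gamma$ consists of the links of $\Gamma$ and, for each $i$, a path from $u_{\pi(\Gamma,i)}$ to $v_{\pi(\Gamma,i)}$ inside the copy on $\Gamma$ in layer $i$.*

*Proof.* Links increase the layer by one, which gives the first statement.

Let $\Gamma$ have slope $y$. A path between its ends uses $\ell-1$ links, with slopes $y_1,\dots,y_{\ell-1}$ say. Then $\sum y_i\equiv(\ell-1)y$ and $\sum y_i^2\equiv(\ell-1)y^2$ modulo $p$. All four quantities lie in $[0,p)$, so both congruences are equalities. Hence $\sum(y_i-y)^2=0$. Every link has slope $y$, and so belongs to $\Gamma$. ∎

### 5.2 One Feedback Arc Set

**Lemma 9.** *There is a digraph $G_1$ with weights in $\{0,1\}$, with $D^{O(1)}$ vertices and with no cycle of weight less than $D$, that has the following property. Every feedback arc set of $G_1$ blocks some pair at distance at most $h$.*

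*Proof.* Let $Y=X_1$, and let the listed pairs be the endpoints of its $M=2hD$ spokes. Form the product with $A=M$ and $\ell=M(D+h)$, assigning spoke number $y$ to each line of slope $y$ in every layer. The bounds on size and cycle weight follow from Lemmas 7 and 8. Let $F$ be a feedback arc set.

*Case 1: some copy has no spoke in $F$.* By Lemma 7(3), $F$ contains the $h$ marked edges of a chain in this copy. By Lemmas 7(2) and 8, the chain is the only path of weight less than $D$ between its ends. So $F$ blocks these ends, which are at distance $h$.

*Case 2: every copy has a spoke in $F$.* Each spoke of each copy is assigned to exactly one line. There are $\ell p^2$ copies and $Mp^2$ lines, so some line $\Gamma$ has at least $\ell/M=D+h$ of its spokes in $F$. The ends of $\Gamma$ are at distance $0$.

In $X_1$, any path between the endpoints of a spoke, other than the spoke itself, has positive weight. Indeed, its first edge leads to a tail that is not its destination, so its second edge is marked. By Lemma 8, a path of weight less than $D$ between the ends of $\Gamma$ therefore avoids fewer than $D$ spokes of $\Gamma$. It contains at least $h$ edges of $F$. ∎

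### 5.3 Proof of Theorem 2

Let $Y=G_1$, and list all its pairs at distance at most $h$. There are $M=D^{O(1)}$ of them. Form the product $G_2$ with $\ell=k$ and $A=kM^{k+1}$, using the assignment from the next claim.

**Claim 10.** *There is an assignment $\pi$ such that, for every function $\chi$ from points to $\{1,\dots,M\}$, the indices of some line agree with $\chi$ at all $k$ of its points.*

*Proof.* Choose all indices independently and uniformly. For a fixed $\chi$, the probability that no line agrees is
$$(1-M^{-k})^{Ap^2}\le e^{-kMp^2}.$$
There are $M^{kp^2}<e^{kMp^2}$ functions $\chi$, so a union bound finishes the proof. ∎

Let $F_1,\dots,F_k$ be feedback arc sets of $G_2$. For each point in layer $i$, use Lemma 9 to let $\chi$ select a listed pair that $F_{i+1}$ blocks in the copy at that point. Take a line that agrees with $\chi$, and let $u,v$ be its ends. Their distance is at most $kh$. By Lemma 8, every $F_i$ blocks $(u,v)$.

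It remains to remove the weights. Let $N$ be the number of vertices of $G_2$. Since $k\le D\le h^4$, we have $N=D^{O(k)}=h^{O(k)}$. Replace each edge of weight $1$ by a path of $N$ edges, and give every edge unit length. The resulting graph has $h^{O(k)}$ vertices.

Put $g=DN$. Every cycle has at least $g$ edges. A feedback arc set of the new graph induces one of $G_2$, by including an edge whenever one of its pieces is included. For the pair $u,v$ obtained from the induced sets,
$$\operatorname{dist}(u,v)\le(kh+1)N\le g/h .$$
A $u$–$v$ path with fewer than $g$ edges has weight less than $D$ in $G_2$. So it contains at least $h$ edges of each $F_i$. ∎

**Tightness.** In any digraph with polynomially bounded non-negative weights, fix one shortest path for each pair within distance $d$. Draw $k$ independent LDDs with loss $\alpha=O(\log^2n)$. By Markov's inequality, a given path has more than $2(\alpha+1)n^{2/k}$ cut edges in all $k$ samples with probability at most $n^{-2}/2$. So there are $k$ decompositions such that each path has $O(n^{2/k}\log^2n)$ cut edges in one of them.

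This is polylogarithmic for $k=\lceil\log n/\log\log n\rceil$. Conversely, Theorem 2 with $h=\lceil\log^{c+1}n\rceil$ shows that a bound of $\log^cn$ requires $k=\Omega(\log n/\log\log n)$, for every constant $c>0$.

## 6 ScaleDown

All hard inputs in this section have $B=1$. We call a level *correct* if it succeeds with probability at least $1/2$ on each valid input.

### 6.1 Rings with Hidden Negative Edges

We stretch the construction of Section 4.1, using integers $m,\mu\ge1$ and $D=5m$.

- A chain consists of $m$ consecutive *blocks*. A block is a *ramp* of $\mu+1$ zero-weight edges, followed by a marked edge of weight $\mu$.
- A hub is a path of $\mu$ zero-weight edges from $c_x^-$ to $c_x^+$.
- The spokes of a marked edge $a\to b$ in $Y_x$ are $c_x^+\to a$ and $b\to c^-_{x+1}$.

Call the result of $k$ nestings a *$k$-ring*. The proof of Lemma 7(1) is unchanged, so every cycle has weight at least $5m\mu$.

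To *activate* a chain, give its ramp edges weight $-2$ in $G$. They then have weight $-1$ in $G^B$ and weight $0$ in $G^B_{\ge0}$. In particular, Phase 0 does not depend on which chain is active.

**Lemma 11.** *In a $k$-ring with one active chain, every cycle has positive weight in $G$, and hence in $G^B$. Every path ending at a head has weight at least $-m$ in $G^B$, with equality only if it contains all $m$ marked edges of the active chain. The active chain attains equality.*

*Proof.* A cycle has weight at least $5m\mu-2m(\mu+1)>0$ in $G$.

The vertices of a ramp after the first have out-degree one and are not heads. So a path that uses a ramp edge and ends at a head also uses the marked edge of that block. An active block therefore contributes at least $\mu-(\mu+1)=-1$ if its marked edge is used, and $0$ otherwise. All other edges are non-negative. ∎

A labelling $r$ *reverses* a chain if $r(b)-r(a)>\mu$ for each of its marked edges $a\to b$.

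**Lemma 12.** *Given $k$ integer labellings of a $k$-ring, each strictly decreasing along all unmarked edges, some chain is reversed by all of them.*

*Proof.* Let $r$ be the last labelling. The values $r(c_x^-)$ cannot strictly decrease all the way around $\mathbb Z_D$, so $r(c^-_{x+1})\ge r(c^-_x)$ for some $x$. Every marked edge $a\to b$ of $Y_x$ then satisfies
$$r(b)>r(c^-_{x+1})\ge r(c^-_x)\ge r(c^+_x)+\mu>r(a)+\mu .$$
Apply induction inside $Y_x$ to the other labellings. ∎

Our inputs for level $j$ consist of rings with one active chain each. They satisfy $5m\mu>2\Delta_j$, and all their cycles lie inside rings. Let $\mathcal E$ be the event that no repetition cuts a zero-weight edge of $G^B_{\ge0}$, so that $\Pr[\mathcal E]\ge3/4$.

On $\mathcal E$, every repetition behaves as follows.

- By Observation 5, all SCCs are single vertices. Hence $r$ strictly decreases along all unmarked edges.
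- The recursive call is on an edgeless graph and returns $\phi_1=0$.
- The active ramps are not cut, so $\beta=1$ and $\phi_2=r$.

Consequently, *every marked edge of a reversed chain is negative in Phase 3*.

### 6.2 Analysis

**Lemma 13 (Many repetitions).** *If level $j\le L$ is correct and $\Delta_{j-1}\ge4(h_j+1)$, then*
$$8\Delta_{j-1}(5h_j+5)^{2k_j}>n .$$

*Proof.* Write $\Delta=\Delta_{j-1}$ and $k=k_j$, and suppose that the inequality fails. Put $m=h_j+1$ and $\mu=\lfloor\Delta/m\rfloor-1$. Then $\mu\ge\Delta/(2m)$, so $5m\mu>2\Delta_j$.

A $k$-ring has $D^k$ chains with at most $2\Delta$ vertices each, and at most $2D^k$ hubs with at most $\Delta$ vertices each. Take $2D^k$ disjoint $k$-rings, for a total of at most $8\Delta D^{2k}\le n$ vertices. In each ring, independently activate a uniformly random chain. There is no negative cycle by Lemma 11, and a path has at most $m(\mu+1)\le\Delta$ negative edges. So the input is valid.

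Condition on an outcome of Phase 0 in $\mathcal E$. By Lemma 12, each ring has a chain that is reversed in all $k$ repetitions. This chain is active with probability $D^{-k}$, independently for each ring. So with probability at least $1-e^{-2}$, some active chain is reversed in all repetitions.

Let $v$ be the last vertex of that chain. By Lemma 11, every shortest $s$–$v$ walk contains its $m>h_j$ marked edges. By Observation 6, every repetition overestimates the distance to $v$.

The failure probability is at least $\frac34(1-e^{-2})>\frac12$. By averaging, it exceeds $\frac12$ for some fixed choice of active chains, a contradiction. ∎

**Lemma 14 (Slow progress).** *If level $j\le L$ is correct, then $\Delta_{j-1}\le3200\,k_j(h_j+1)\,\Delta_j$. If level $L+1$ is correct, then $\Delta_L\le h_{L+1}+1$.*

*Proof.* For the second statement, apply Observation 6 to a path with $\Delta_L-1$ edges of weight $-2$.

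For the first, put $m=1$, $\mu=\Delta_j$ and $R=100k_j(h_j+1)$. If the inequality fails, then $16R(\mu+1)\le\Delta_{j-1}\le n$.

Take a sequence of $R$ $1$-rings, each with five chains. Add zero-weight edges from the last vertex of every chain to the first vertex of every chain in the next ring. The chains of the final ring lead instead to a new vertex $v$. In each ring, independently activate a uniformly random chain. The graph has $R(10\mu+20)+1\le16R(\mu+1)$ vertices, $R(\mu+1)$ negative edges and no negative cycle. So it is a valid input.

A path to $v$ leaves each ring that it visits from a head. By Lemma 11, the distance to $v$ is $-R$, and every shortest $s$–$v$ walk contains all $R$ active marked edges.

Condition on an outcome of Phase 0 in $\mathcal E$, and fix one repetition. By Lemma 12, each active chain is reversed with probability at least $1/5$, independently of the others. By Hoeffding's inequality, the probability that at most $R/10$ of them are reversed is at most $e^{-R/50}$.

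We have $k_je^{-R/50}\le1/4$ and $R/10>h_j$. So by Observation 6, all repetitions overestimate the distance to $v$ with conditional probability at least $3/4$. The failure probability is at least $9/16$, and averaging again gives a contradiction. ∎

**Proof of Theorem 3.** Let $T$ be the number of oracle calls made by EstDist. Then $T$ is at least each of $k_1\cdots k_L$, $\;k_j(h_j+1)$ and $h_{L+1}+1$. Put
$$\tau=\log(3200T),\qquad x=\frac{\log n}{5\tau}.$$
We may assume that $n$ is large and that $\tau\le\log^{2/3}n$, since otherwise the lower bound already holds.

By Lemma 14, $\log\Delta_j$ drops by at most $\tau$ per level, and $\log\Delta_L\le\tau$. Hence at least $\frac{\log n}{4\tau}-1\ge x$ levels $j\le L$ satisfy $n^{1/4}\le\Delta_{j-1}\le n^{1/2}$.

Each of these levels has $\Delta_{j-1}\ge4T\ge4(h_j+1)$. Lemma 13 gives $2k_j\tau\ge\frac12\log n-3$, so $k_j\ge x$. Therefore
$$\tau\ge\log(k_1\cdots k_L)\ge x\log x\ge\frac{\log n}{5\tau}\Big(\frac13\log\log n-3\Big).$$
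This gives $\tau=\Omega(\sqrt{\log n\log\log n})$.

The upper bound is the analysis of [ABC+24] with a different shrink factor $\lambda$. Use their LDD, with $k_j=\lceil10\log n\rceil$ independent repetitions and budgets $\Theta(\lambda\log^2n)$. Set $\Delta_j=\lfloor\Delta_{j-1}/\lambda\rfloor$, and stop once $\Delta_j\le\lambda$. Their analysis depends on the shrink factor through two facts, both of which hold for any $\lambda$.

- *The recursive input is valid.* A path inside an SCC with non-positive weight in $G^B$ and more than $\Delta_j$ negative edges has weight below $-\Delta_jB$ in $G$. By the diameter bound, it would close a negative cycle.
- *Few edges are cut in expectation.* A shortest path from $s$ with at most $\Delta_{j-1}$ negative edges has weight at most $\Delta_{j-1}B$ in $G^B_{\ge0}$. So it has $O(\lambda\log^2n)$ cut edges in expectation.

The total number of oracle calls is $(\log n)^{O(\log n/\log\lambda)}\cdot\lambda$. Taking $\log\lambda=\sqrt{\log n\log\log n}$ finishes the proof. ∎

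## 7 Concentration in Undirected Graphs

### 7.1 The Decomposition

Let $q=\lfloor\log n\rfloor+1$. We use the following standard ball-growing lemma; see [LS93].

**Lemma 15.** *For every $\rho>0$, the vertices can be partitioned into clusters of weak diameter at most $8q\rho$, colored with $q$ colors, so that distinct clusters of the same color are at distance more than $4\rho$.*

*Proof.* For each color in turn, let $U$ be the set of vertices not yet clustered. Pick $v\in U$, and let $U_i$ be the part of $U$ within distance $4\rho i$ of $v$. Take the least $i\ge0$ with $|U_{i+1}|\le2|U_i|$; it is at most $\log n$. Make $U_i$ a cluster, delete $U_{i+1}$ from $U$, and repeat until $U$ is empty. Each color clusters at least half of the remaining vertices. ∎

Let $J=\lceil\log d\rceil+3$. For each *scale* $j=0,\dots,J$, apply Lemma 15 with $\rho_j=2^{-j}d/(10q)$. Each cluster $S$ of scale $j$ defines a bump
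$$\psi_S(v)=\max\{0,\ \rho_j-\operatorname{dist}(v,S)\},$$
whose support has weak diameter at most $10q\rho_j=2^{-j}d$.

Draw an independent uniform $\xi_S\in[0,1]$ for every cluster of every scale, and set
$$f=\frac1\Lambda\sum_S\xi_S\psi_S,\qquad\Lambda=q(J+1).$$
Bumps of the same scale and color have disjoint supports. Their weighted sum is thus a maximum of $1$-Lipschitz functions, and is $1$-Lipschitz. It follows that $f$ is $1$-Lipschitz and that $0\le f\le2q\rho_0/\Lambda\le\rho_0/2$.

Let $V_i$ be the union of the clusters of color $i$ at scale $0$. Draw $\theta$ uniformly from $[\rho_0/2,\rho_0]$, independently of $f$, and define the $2$-Lipschitz functions
$$Z_i(v)=\min\{\operatorname{dist}(v,V_i),\,2\rho_0\}+f(v)-\theta .$$
An edge *crosses* color $i$ if exactly one of its endpoints has $Z_i\le0$. Let $F$ consist of the edges that cross some color, together with the edges of weight more than $2\rho_0$.

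### 7.2 Proof of Theorem 4

**Diameter.** Consider a component of $G-F$ and a vertex $v$ in it, say $v\in V_i$. Then $Z_i(v)\le0$, so $Z_i\le0$ throughout the component. Each of its vertices is thus within $\rho_0$ of a scale-$0$ cluster of color $i$.

These clusters are more than $4\rho_0$ apart, and uncut edges have weight at most $2\rho_0$. So it is the same cluster for the whole component. The weak diameter is at most $8q\rho_0+2\rho_0\le d$.

**Loss.** Given $f$, an edge $e$ crosses color $i$ only if $\theta$ lies in an interval of length at most $2w(e)$. Hence
$$\Pr[e\in F]\le\frac{4q\,w(e)}{\rho_0}+\frac{w(e)}{2\rho_0}=O\Big(\frac{w(e)\log^2n}{d}\Big).$$

**Tail bound.** Let $N$ be the number of edges of $P$ that cross some color. Zero-weight edges never cross.

Fix edges $e_1,\dots,e_t$ of positive weight, in their order along $P$, and fix colors $i_1,\dots,i_t$. Let $u_0$ be the first vertex of $P$, and let $u_l$ be the later endpoint of $e_l$. Put $\gamma_l=\operatorname{dist}(u_{l-1},u_l)$. Since $P$ is a shortest path, $\gamma_l$ is the weight of $P$ between these two vertices, and $1\le\gamma_l\le d$.

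**Claim 16.** $\displaystyle\Pr[e_l\text{ crosses }i_l\text{ for all }l]\le\prod_{l=1}^t\frac{80q\Lambda\,w(e_l)}{\gamma_l}.$

*Proof.* For each $l$, choose the scale $j$ with $\gamma_l/2\le2^{-j}d<\gamma_l$, and let $S_l$ be the cluster of that scale containing $u_l$. Then
$$\psi_{S_l}(u_l)=\rho_j\ge\gamma_l/(20q).$$
For $l'<l$ we have $\operatorname{dist}(u_{l'},u_l)\ge\gamma_l$, because $P$ is a shortest path. So $\psi_{S_l}(u_{l'})=0$. In particular, $S_1,\dots,S_t$ are distinct.

Condition on $\theta$ and on the coefficients of all other clusters, and reveal $\xi_{S_1},\dots,\xi_{S_t}$ in order. The value $Z_{i_l}(u_l)$ is determined after step $l$. It is an affine function of $\xi_{S_l}$ with slope at least $\gamma_l/(20q\Lambda)$.

If $e_l$ crosses $i_l$, then $|Z_{i_l}(u_l)|\le2w(e_l)$. Given the earlier steps, this inequality holds with probability at most $80q\Lambda\,w(e_l)/\gamma_l$. Multiplying over $l$ proves the claim. ∎

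We now sum over the choices of edges and colors. For a fixed $u_{l-1}$, the possible edges $e_l$ occupy disjoint integer intervals $(\gamma_l-w(e_l),\gamma_l]$ inside $(0,d]$. Hence
$$\sum_{e_l}\frac{w(e_l)}{\gamma_l}\le\sum_{y=1}^d\frac1y\le1+\ln d .$$
Summing Claim 16 over $(e_t,i_t)$, then over $(e_{t-1},i_{t-1})$, and so on, gives
$$\mathbb E\binom Nt\le K^t,\qquad K=80q^2\Lambda(1+\ln d)=O(\log^3n\log^2d).$$

If $N\ge2Kt$, then $\binom Nt\ge(N/t)^t\ge(2K)^t$. So $\Pr[N\ge2Kt]\le2^{-t}$ by Markov's inequality. Finally, $P$ has at most $d/(2\rho_0)=5q\le K$ edges heavier than $2\rho_0$. Therefore $\Pr[|P\cap F|\ge3Kt]\le2^{-t}$. ∎

## 8 Open Problems

First, for $k=1$ the exponent in Theorem 2 is a small constant, while Theorem 1(b) gives the upper bound $1/2$. What is the right exponent for arbitrary decompositions?

Second, we have not optimized the logarithms in Theorem 4. Can every shortest path in a polynomial-size family be cut only $O(\log n)$ times?

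Third, Theorem 3 assumes a fixed schedule. We do not know whether its lower bound survives when repetitions and budgets are chosen adaptively during the run.

## References

- [AB16] A. Abboud, G. Bodwin. The 4/3 additive spanner exponent is tight. STOC 2016.
- [ABC+24] V. Ashvinkumar, A. Bernstein, N. Cao, C. Grunau, B. Haeupler, Y. Jiang, D. Nanongkai, H.-H. Su. Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights. ESA 2024. arXiv:2303.00811.
- [BFHL25] K. Bringmann, N. Fischer, B. Haeupler, R. Latypov. Near-optimal directed low-diameter decompositions. arXiv:2502.05687.
- [BNW22] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.
- [FHL+25] N. Fischer, B. Haeupler, R. Latypov, A. Roeyskoe, A. L. Sulser. A simple parallel algorithm with near-linear work for negative-weight single-source shortest paths. SOSA 2025. arXiv:2410.20959.
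- [Fil20] A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447.
- [Hes03] W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA 2003.
- [HHWZ25] B. Haeupler, R. Hladík, S. Wang, Z. Zhang. Stronger directed low-diameter decompositions with sub-logarithmic diameter and separation. arXiv:2509.24565.
- [HJS26] B. Haeupler, Y. Jiang, T. Saranurak. Deterministic negative-weight shortest paths in nearly linear time via path covers. STOC 2026. arXiv:2511.08551.
- [KKN14] L. Kamma, R. Krauthgamer, H. L. Nguyễn. Cutting corners cheaply, or how to remove Steiner points. SODA 2014. arXiv:1304.1449.
- [Li25] J. Li. Deterministic padded decompositions and negative-weight shortest paths. arXiv:2511.07859.
- [LS93] N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica 13(4):441–454, 1993.
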